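# Safe Linear Estimators with Twice the Machine Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigorous global optimization needs valid linear estimators with floating-point coefficients. The known constructions round a real estimator, which costs an amount of order $2^{-p}$ with $p$-bit significands. This paper determines how tight a safe relaxation can be when every floating-point row $cy\ge m\cdot x+b$ is allowed and no variable is added. For a fixed $C^2$ function of $n$ variables with positive definite Hessian on a box, the best possible gap has order $2^{-2p}$ outside a set of arbitrarily small measure. Lattice reduction attains this order in time polynomial in $p$. The least integrated error is $\Theta(2^{-2p})$ for $n\ge3$, $O(p2^{-2p})$ for $n=2$, and $O(2^{-3p/2})$ for $n=1$, and $|x|^2$ attains the last two bounds. Above these levels, safe relaxations are asymptotically as small and as tight as the best real ones. If moreover the Hessian is Hölder continuous and the graph meets every rational quadric in a null set, the normalized gap has a universal limit law. Finally, for possibly nonconvex functions with nonsingular Hessian, second-order estimators can be made safe at a cost $O(h2^{-p})$ on most boxes of width $h$, down to widths of order $2^{-p}$.

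## 1 Introduction

Branch and bound methods for nonlinear programs replace each nonlinear term by linear inequalities and solve the resulting linear program. Their answers are rigorous only if these inequalities are *safe*, that is, valid exactly as stored in floating-point form. Given safe inequalities, duality provides rigorous bounds on the linear program [17].

Michel, Lebbah, and Rueher [16] gave safe estimators for quadratic terms. Borradaile and Van Hentenryck [4] treated arbitrary functions with two classes of estimators, which round each slope to a neighboring floating-point number and then correct the intercept. Directed rounding also underlies safe cuts in integer programming [8, 11]. With $p$-bit significands and data of order one, these constructions lose an amount of order $2^{-p}$. The tightness theorems of [4] compare estimators inside the two classes and disregard the rounding of the intercept. They leave open how tight a safe relaxation can be.

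This paper answers that question for curved functions of a fixed number $n$ of variables. For such functions, the loss $2^{-p}$ comes from the method and not from the number format. There are three main contributions.

1. For a $C^2$ function with positive definite Hessian, the paper introduces class-3 estimators, whose coefficients are found together by lattice reduction. Outside a set of small measure, their gap is $O(2^{-2p})$ and no safe estimator has a gap of smaller order (Theorems 1–3). Their integrated error has the optimal order for every such function when $n\ge3$, and for the worst such function when $n\le2$. Until that error is reached, safety costs asymptotically nothing in tightness or in the number of rows (Theorem 4).
2. The paper finds the limit law of the gap of the tightest safe relaxation (Theorem 6). This requires in addition a Hölder continuous Hessian and a graph that meets rational quadrics in null sets. The law depends only on the tangent plane and the Hessian determinant. For $n\ge3$ it gives an asymptotic formula for the least error. It fails for $x^2$.
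3. For $C^2$ functions with nonsingular Hessian, such as $xy$ and $x/y$, the paper shows that on most boxes of width $h$ every second-order estimator can be made safe at a cost $O(h2^{-p})$ (Theorem 7). Second-order accuracy thus survives down to widths of order $2^{-p}$. Rounding guarantees it only down to $2^{-p/2}$.

Several tools come from earlier work. Lattice reduction was used to choose floating-point coefficients of polynomials in [5]. Our lattices are, up to normalization, those of Elkies [12], and transference in such lattices is a standard tool for finding rational points near manifolds (see, e.g., [3]). Lemma 1 adapts the system of inequalities of Eskin, Margulis, and Mozes [13]. It replaces the point count of Huang [14], which needs more derivatives and loses factors that we cannot afford. The limit law rests on Ratner's theorem [18] and on a multiscale version of the linearization method of Dani and Margulis [9], in the spirit of [20, 22]. The exponent in Theorem 3(b) is the one known from integer hulls [1, 2].

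Section 2 states the problem and Section 3 constructs the estimators. Section 4 proves the upper and lower bounds, Section 5 gives the limit law, and Section 6 treats nonconvex functions. Appendix A proves the equidistribution theorem used in Section 5.

## 2 Definitions and Problem Statement

We discuss underestimators; overestimators follow by changing signs. Let $\Omega\subset\mathbb R^n$ be a compact box with nonempty interior, and let $f$ be $C^2$ on a neighborhood of $\Omega$. Ignoring overflow and underflow, the floating-point numbers are
$$\mathcal F_p=\{k2^e:\ k,e\in\mathbb Z,\ |k|\le2^p\}.$$

**Definition 1 (Safe Estimators).** *A $p$-bit estimator is a function $\ell(x)=(m\cdot x+b)/c$ with $c>0$ and $c,m_1,\dots,m_n,b\in\mathcal F_p$. It is* safe *on a set if $\ell\le f$ there. It is* unscaled *if $c=1$.*

The estimator enters the linear program as the row $cy\ge m\cdot x+b$, where $y$ stands for $f(x)$. No division is performed. The estimators of [4] are unscaled. As in [4], no variables are added, since extra variables could simulate longer coefficients.

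**Definition 2 (Gap and Error).** *The* gap *of a family of underestimators $\ell_i$ at $x$ is $f(x)-\sup_i\ell_i(x)$. Its* error *is the integral of the gap over $\Omega$. We write $e_p(x)$ and $E_p$ for the gap and the error of the family of all $p$-bit estimators that are safe on $\Omega$.*

**The Problem.** No safe relaxation improves on $e_p$ or $E_p$. We want to determine these quantities and to approach them with few, efficiently computable rows. Each result uses some of the following assumptions.

- **(N)** The Hessian $\nabla^2f$ is nonsingular on $\Omega$.
- **(C)** The Hessian is positive definite on $\Omega$.
- **(Q)** The Hessian is Hölder continuous near $\Omega$, and $\{x\in\Omega:\Phi(1,x,f(x))=0\}$ has measure zero for every nonzero quadratic form $\Phi$ with integer coefficients.

For analytic $f$, (Q) says that the graph is not contained in a rational quadric. On $[1,2]$, for example, $x^4$, $e^x$, and $x\log x$ satisfy (C) and (Q).

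**Notations.** Put $d=n+2$. Fix a box $\Omega^+$ containing $\Omega$ in its interior on which the regularity and curvature assumptions still hold. Under (C), fix a rational $\lambda>0$ with $\nabla^2f\succeq\lambda I$ on $\Omega^+$. Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ may depend on $n$, $f$, $\Omega$, and other data declared fixed, but never on $p$, which is assumed large. The measure of a set $Y$ is $|Y|$. The tangent plane at $x$ is $\ell_x$. Its coefficient vector $(c,m,b)$ is
$$t(x)=\big(1,\ \nabla f(x),\ f(x)-x\cdot\nabla f(x)\big).$$

We use three standard facts.

- *Transference* [15]. Given a lattice in $\mathbb R^d$ and a point, either the lattice has a vector within distance 1 of the point, or the dual lattice has a nonzero vector of length $O(1)$. For rational data, one of the two is found in polynomial time.
- *Reduction theory* [7]. For a lattice $L\subset\mathbb R^d$ of covolume one, let $\Delta_i(L)$ be the largest reciprocal covolume of a sublattice of rank $i$. Put $\Delta_0=\Delta_d=1$ and $\Delta=\max_i\Delta_i$. The sets $\{\Delta\le K\}$ are compact. The lattice $L$ has $O(\Delta(L))$ points in a fixed ball, and it has a basis of vectors of length $O(\Delta(L))$.
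- *Remez inequality* [6]. If a polynomial $\Pi$ of degree at most $k$ has a coefficient of size $\gtrsim1$, then $\{|\Pi|\le\sigma\}$ meets a fixed cube in measure $O(\sigma^{1/k})$.

## 3 A Third Class of Safe Estimators

Moving a tangent point by $2^{-p}$ costs only $2^{-2p}$. The construction uses this freedom, together with the choice of $c$, to make all coefficients integers at once.

### 3.1 The Lattice of Estimators

For $Q\ge1$, define a linear map of determinant one on $\mathbb R\times\mathbb R^n\times\mathbb R$ by
$$M_Q(x)(q,v,w)=\Big(q/Q,\ \ v-qx,\ \ Q\big(w-qf(x)-\nabla f(x)\cdot(v-qx)\big)\Big).\tag{1}$$
Denote the image coordinates by $(\alpha,\beta,\gamma)$, and put $L_Q(x)=M_Q(x)\mathbb Z^d$.

Associate with $\ell=(m\cdot x+b)/c$ the functional $\pi(q,v,w)=cw-m\cdot v-bq$. Then $\pi\circ M_Q(x)^{-1}=A\alpha+B\cdot\beta+C\gamma$, where
$$A=Qc\,(f-\ell)(x),\qquad B=c\,\nabla(f-\ell)(x),\qquad C=c/Q.\tag{2}$$
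Integer vectors $(c,m,b)$ therefore correspond to the points $(A,B,C)$ of the dual lattice $L_Q(x)^*$. With $F(\xi)=Q^2(f-\ell_x)(x+\xi/Q)$, we have
$$Q^2(f-\ell)(x+\xi/Q)=(A+B\cdot\xi)/C+F(\xi).\tag{3}$$

Substitution in (1) shows how the lattice changes with the point and the scale:
$$M_{RQ}(x+\xi/Q)=a_R\,u_F(\xi)\,M_Q(x),\tag{4}$$
where $a_R(\alpha,\beta,\gamma)=(\alpha/R,\beta,R\gamma)$ and
$$u_F(\xi)(\alpha,\beta,\gamma)=\big(\alpha,\ \beta-\alpha\xi,\ \gamma-\alpha F(\xi)-\nabla F(\xi)\cdot(\beta-\alpha\xi)\big).$$
In particular, $\Delta(L_Q(x))$ changes by a bounded factor when $x$ moves by $O(1/Q)$.

Let $H=\nabla^2f(x)$. As $Q\to\infty$, the function $F$ tends to $\frac12\xi^TH\xi$ in $C^1$, uniformly for $x$ and $\xi$ in compact sets. Hence $u_F(\xi)$ tends to
$$u_H(\xi)=\exp X(\xi),\qquad X(\xi)(\alpha,\beta,\gamma)=(0,\,-\alpha\xi,\,-\xi^TH\beta).$$
These matrices form an abelian unipotent group $U_H$. Both $U_H$ and $a_R$ preserve the form $S_H=\frac12\beta^TH\beta-\alpha\gamma$.

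### 3.2 The Construction

**Definition 3 (Class-3 Estimators).** *Assume (C). A* class-3 estimator at $x\in\Omega$ *has integer coefficients of absolute value at most $2^p$, with $c>0$, and satisfies*
$$|\nabla(f-\ell)(x)|^2\le2\lambda\,(f-\ell)(x).$$

**Theorem 1 (Safe Linear Estimators, Class 3).** *Assume (C). Class-3 estimators are safe on $\Omega$. Moreover, there are constants $K_0,K_1,T_0$ with the following property. Put $Q=2^p/K_0$. Let $T_p(x)$ be the supremum of $T_0$ and of all $T$ for which $L_Q(x)$ has a nonzero vector with*
$$|\alpha|\le K_1/T,\qquad|\beta|\le K_1/\sqrt T,\qquad|\gamma|\le K_1.\tag{5}$$
*Then $T_p(x)\lesssim Q$, and every $x\in\Omega$ has a class-3 estimator whose gap at $x$ is at most*
$$\bar e_p(x)=4T_p(x)/Q^2.$$
*For rational $x$, it is computed in time polynomial in $p$ and the size of $x$, given $f(x)$ to within $Q^{-2}$ and $\nabla f(x)$ to within $Q^{-1}$.*

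*Proof.* For $y\in\Omega$, Taylor's formula gives
$$(f-\ell)(y)\ge(f-\ell)(x)+\nabla(f-\ell)(x)\cdot(y-x)+\tfrac\lambda2|y-x|^2.$$
The right-hand side is nonnegative for a class-3 estimator, which proves safety.

For $T_0\le T\le Q^2$, consider the box
$$T/4\le A\le T/2,\qquad\|B\|_\infty\le\sqrt{\lambda T/(4n)},\qquad 1/2\le C\le1.$$
A point of $L_Q(x)^*$ in this box satisfies $|B|^2\le2\lambda AC$, which by (2) is the inequality of Definition 3. Its gap is $A/(CQ^2)\le T/Q^2$. By (2), its coefficients are $O(Q)$, so they are at most $2^p$ if $K_0$ is large.

Rescale the box to a cube and apply transference. The result is either a point of the box or a nonzero vector satisfying (5).

The approximations of $f(x)$ and $\nabla f(x)$ change $A$ and $B$ by at most 1, and $\gamma$ by at most $|\alpha|+|\beta|$. For large $T_0$, the same alternative is therefore obtained from the approximate data by aiming at a concentric box of about half the size, with rational sides.

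Let $(q,v,w)$ give a solution of (5) with $T\ge T_0$. If $q=0$, then $|v|<1$ and $|w|<1$ in turn, so the vector is zero. Hence $1\le|q|\le K_1Q/T$, and $T_p(x)\lesssim Q$. Trying $T=T_0,4T_0,16T_0,\dots$ succeeds after $O(p)$ attempts, with $T\le4T_p(x)$. □

### 3.3 How Often the Lattice Degenerates

The gap is large only where the lattice has short vectors. Curvature makes this rare.

**Lemma 1 (Moments).** *The integral $\int_{\Omega^+}\Delta(L_Q(x))^s\,dx$ is bounded uniformly in $Q\ge1$ under (N) for $s=1/3$, and under (C) for each $0<s<n$. Under (C) with $n=s=1$, it is $O(Q^{1/4})$.*

*Proof. Step 1: one exterior vector.* Let $H$ range over the Hessians on a small compact neighborhood of $\Omega^+$, and let $\omega$ range over the unit vectors of $\bigwedge^i\mathbb R^d$, $0<i<d$. Put
$$I(R)=\sup_{H,\omega}\int_{[0,1]^n}|a_Ru_H(\xi)\omega|^{-s}\,d\xi.$$
We show that $I(R)\to0$ as $R\to\infty$ in the first two cases, and that $I(R)=O(\log R)$ in the third.

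Write $\bigwedge^i\mathbb R^d=V_-\oplus V_0\oplus V_+$, where $a_R$ acts by $R^{-1}$, $1$, and $R$. Let $\iota$ be contraction with $H\xi$. For exterior vectors $\theta,\sigma,\theta'$ in the $\beta$ variables, of degrees $i-1$, $i$, and $i-2$,
$$X(\xi)(\mathbf e_\alpha\wedge\theta)=-\xi\wedge\theta-\mathbf e_\alpha\wedge\mathbf e_\gamma\wedge\iota\theta,$$
$$X(\xi)(\sigma+\mathbf e_\alpha\wedge\mathbf e_\gamma\wedge\theta')=-\mathbf e_\gamma\wedge(\iota\sigma-\xi\wedge\theta').$$
These formulas describe $X(\xi)$ on $V_-$ and on $V_0$.

Since $\iota(\xi\wedge\theta)+\xi\wedge\iota\theta=(\xi^TH\xi)\theta$, no nonzero vector of $V_-$ is killed by every $X(\xi)$. Under (C), the same identity gives $|X(\xi)\omega_-|\gtrsim|\xi||\omega_-|$ for $\omega_-\in V_-$.

Suppose that a vector of $V_0$ is killed by every $X(\xi)$. Then $\xi\wedge\iota\sigma=0$ for all $\xi$. Let $\xi$ run over an orthonormal eigenbasis of $H$, divide by the eigenvalues, and sum. This gives $i\sigma=0$. Then $\xi\wedge\theta'=0$ for all $\xi$, so $\theta'=0$ because $i-2<n$. Thus all $U_H$-fixed vectors lie in $V_+$.

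Let $\omega_-,\omega_0(\xi),\omega_+(\xi)$ be the components of $u_H(\xi)\omega$. The span of the orbit of $\omega$ contains a nonzero fixed vector, so the polynomial $\omega_+(\xi)$ is not zero. It has degree at most 2, and by compactness it has a coefficient of size $\gtrsim1$. The Remez inequality gives $I(R)\lesssim R^{-1/3}$ for $s=1/3$.

Under (C), there is a point $\xi_0$ such that, on $[0,1]^n$,
$$|\omega_0(\xi)|+|\omega_+(\xi)|\gtrsim\min(1,|\xi-\xi_0|).$$
If $|\omega_-|$ is below a suitable constant, this follows from $|u_H(\xi)\omega|\gtrsim1$. Otherwise, take for $\xi_0$ the minimizer of $|\omega_0(\xi)|=|\omega_0(0)+X(\xi)\omega_-|$.

For $s<n$, the integrands defining $I(R)$ are therefore uniformly integrable. They are at most $R^{-s/2}$ outside a set of measure $O(R^{-1/4})$, so $I(R)\to0$. For $n=s=1$, the additional bound $|a_Ru_H(\xi)\omega|\gtrsim1/R$ gives $I(R)=O(\log R)$.

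*Step 2: one lattice.* Fix $R$, and let $g=a_Ru_F(\xi)$ with $\xi\in[0,1]^n$. For $Q$ above some $Q_0$, Step 1 holds for $u_F$ with $2I(R)$ in place of $I(R)$. Let $K$ bound the norms of all exterior powers of $g^{\pm1}$.

Let the primitive sublattices $W$ and $gW'$ attain $\Delta_i(L)$ and $\Delta_i(gL)$, and let $\omega$ be the exterior product of a basis of $W$. If $W'\ne W$, we use
$$\operatorname{covol}(W')^2\ge\operatorname{covol}(W)\operatorname{covol}(W')\ge\operatorname{covol}(W\cap W')\operatorname{covol}(W+W').$$
In either case,
$$\Delta_i(gL)^s\le|g\omega|^{-s}+K^s\max_{j\ge1}\big(\Delta_{i-j}(L)\Delta_{i+j}(L)\big)^{s/2}.$$
Put $\Psi=\sum_{i=0}^d\varepsilon^{i(d-i)}\Delta_i^s$ with $0<\varepsilon<1$. Then $\varepsilon^{i(d-i)}(\Delta_{i-j}\Delta_{i+j})^{s/2}\le\varepsilon^{j^2}\Psi$, and so
$$\int_{[0,1]^n}\Psi(gL)\,d\xi\le2+\rho\,\Psi(L),\qquad\rho=2I(R)+d\varepsilon K^s.$$
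Choose $R$ and then $\varepsilon$ so that $\rho\le1/2$ in the first two cases and $\rho\le R^{1/4}$ in the third.

*Step 3: iteration.* Let $D'$ be the $\sqrt n/Q$-neighborhood of a set $D$. By (4) and averaging over $\xi$,
$$\int_D\Psi(L_{RQ}(x))\,dx\le2|D'|+\rho\int_{D'}\Psi(L_Q(x))\,dx.$$
Start from $D=\Omega^+$ and iterate until the scale lies in $[Q_0,RQ_0)$, where $\Psi$ is bounded. The enlargements add up to $O(1/Q_0)$, so they stay in the chosen neighborhood if $Q_0$ is large. Since $\Delta^s\lesssim\Psi$, the lemma follows. □

## 4 Tightness of Safe Estimators for Convex Functions

This section assumes (C). The results are expressed in terms of
$$\varepsilon_1(p)=2^{-3p/2},\qquad\varepsilon_2(p)=p\,2^{-2p},\qquad\varepsilon_n(p)=2^{-2p}\quad(n\ge3).$$

### 4.1 Upper Bounds

**Theorem 2 (Tightness of Class-3 Estimators).** *Assume (C). For $T\ge1$,*
$$\big|\{x\in\Omega:\bar e_p(x)>T2^{-2p}\}\big|\lesssim\begin{cases}T^{-n/2}&\text{if }n\ge2,\\ T^{-1/3}&\text{if }n=1.\end{cases}$$
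*Moreover, $E_p\le\int_\Omega\bar e_p\lesssim\varepsilon_n(p)$.*

*Proof.* It suffices to bound the measure of $Y_T=\{x:T_p(x)>T\}$ for $T_0\le T\lesssim Q$. For $x\in Y_T$, take $(q,v,w)$ solving (5), with $1\le q\lesssim Q/T$. The point $z=v/q$ is within $O(1/(q\sqrt T))$ of $x$, so it lies in $\Omega^+$ if $T_0$ is large. By (1),
$$\gamma=Q\big(w-qf(z)+q\,(f-\ell_x)(z)\big).\tag{6}$$
It follows that $|w-qf(z)|\lesssim1/Q+1/(qT)\lesssim1/q$.

We first count the vectors $(q,v,w)$ with $z\in\Omega^+$, $|w-qf(z)|\lesssim1/q$, and $P/2<q\le P$. Each of them gives a bounded vector of $L_P(y)$ for every $y\in\Omega^+$ within $1/P$ of $z$. Their number is thus
$$O\Big(P^n\int_{\Omega^+}\Delta(L_P(y))\,dy\Big).$$
By Lemma 1, this is $O(P^n)$ for $n\ge2$ and $O(P^{5/4})$ for $n=1$.

Next we bound the set of $x$ served by one such vector. By (6), $(f-\ell_x)(z)$ is confined to an interval of length $O(1/(PQ))$. On a ray $x=z+r\theta$ with $|\theta|=1$, its derivative in $r$ is $r\,\theta^T\nabla^2f(x)\theta\ge\lambda r$. Hence $r^2$ is confined to an interval of length $O(1/(PQ))$, and also $r\lesssim1/(P\sqrt T)$. In polar coordinates, the measure of the set is
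$$O\big((P\sqrt T)^{2-n}/(PQ)\big)\quad(n\ge2),\qquad O\big((PQ)^{-1/2}\big)\quad(n=1).$$

Summing over the powers of two $P\lesssim Q/T$ gives
$$|Y_T|\lesssim\sum_P\frac{P\,T^{1-n/2}}Q\lesssim T^{-n/2}\quad(n\ge2),\qquad|Y_T|\lesssim Q^{1/4}T^{-3/4}\quad(n=1).$$
Integration over $T\lesssim Q$ bounds $\int T_p$ by $O(1)$, $O(\log Q)$, and $O(Q^{1/2})$ for $n\ge3$, $n=2$, and $n=1$. This proves the bound on the error.

Finally, (5) implies $\Delta(L_{Q/\sqrt T}(x))\gtrsim\sqrt T$. For $n=1$, Lemma 1 with $s=2/3$ then gives $|Y_T|\lesssim T^{-1/3}$. □

### 4.2 Lower Bounds

If $\ell\le f$ on $\Omega$, the set $\{x\in\Omega:(f-\ell)(x)\le\sigma\}$ has diameter $O(\sqrt\sigma)$. This follows from strong convexity at the midpoint of two of its points. Therefore
$$|\{x\in\Omega:(f-\ell)(x)\le\sigma\}|\lesssim\sigma^{n/2}.\tag{7}$$
In particular, any $N$ underestimators leave a gap $\gtrsim N^{-2/n}$ on half of any fixed subcube.

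Call an interior point $x$ of $\Omega$ *regular* if no entry of $t(x)$ vanishes. Almost every point is regular, since $\partial_if$ is strictly increasing in $x_i$ and $f-x\cdot\nabla f$ is strictly decreasing along rays from the origin. Multiplying the coefficients of a $p$-bit estimator by a power of two, we may *normalize* it so that $2^{p-1}<c\le2^p$.

**Lemma 2 (Nearly Tangent Estimators).** *Fix a compact set $\Omega_0$ of regular points. There are $\delta>0$ and $k$ with the following property. If a normalized $p$-bit estimator is safe on $\Omega$ and has gap $\sigma\le\delta$ at some $x\in\Omega_0$, then*
$$(c,m,b)/c=t(x)+O(\sqrt\sigma)\qquad\text{and}\qquad(c,m,b)\in2^{-k}\mathbb Z^d.$$

*Proof.* Safety at distance $\sqrt\sigma$ from $x$, in the direction of steepest descent of $f-\ell$, gives $|\nabla(f-\ell)(x)|\lesssim\sqrt\sigma$. This proves the first claim. For small $\delta$, all coefficients then have size $\gtrsim2^p$. Elements of $\mathcal F_p$ of that size are multiples of a fixed power of two. □

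**Theorem 3 (Optimality of Class-3 Estimators).** *Assume (C).*

*(a) For every $\eta>0$ there is $\varepsilon>0$ such that, for large $p$, we have $e_p\ge\varepsilon2^{-2p}$ outside a set of measure $\eta$. In particular, $E_p\asymp2^{-2p}$ if $n\ge3$.*

*(b) Every family of unscaled $p$-bit estimators that are safe on $\Omega$ has error $\gtrsim2^{-2p(n+1)/(n+2)}$.*

*(c) For $f(x)=|x|^2$ on $[1,2]^n$, we have $E_p\asymp\varepsilon_n(p)$ also when $n=1$ and $n=2$.*

*Proof.* (a) Take $\Omega_0$ with $|\Omega\setminus\Omega_0|<\eta/2$. Put $Q=2^p$ and cover $\Omega_0$ by grid cubes of side $1/Q$. By Lemma 1, the cubes whose center $x_0$ has $\Delta(L_Q(x_0))>K$ have total measure $O(K^{-1/3})$.

Consider any other cube, and a normalized safe estimator with gap below $\varepsilon/Q^2$ at a point of $\Omega_0$ in it, where $\varepsilon\le1$. By Lemma 2, (2), and (4), the estimator gives a bounded point of $2^{-k}L_Q(x_0)^*$. There are $O_K(1)$ such points. By (7), each one covers a fraction $O(\varepsilon^{n/2})$ of the cube. It remains to choose $K$ large and then $\varepsilon$ small.

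(b) Let $\Omega_0$ be a cube of regular points. Let $\mathcal S$ be the set of $(m,b)\in2^{-p-k}\mathbb Z^{n+1}$ in a fixed large ball for which $m\cdot x+b\le f$ on $\Omega$. By Lemma 2, $\mathcal S$ contains every unscaled safe estimator that has gap at most $\delta$ somewhere in $\Omega_0$. At each $x$, the best member of $\mathcal S$ can be taken to be a vertex of $\operatorname{conv}\mathcal S$.

By Andrews' theorem [1], a full-dimensional lattice polytope of volume $V$ in $\mathbb R^{n+1}$ has $O(V^{n/(n+2)})$ vertices. Here $V\lesssim2^{p(n+1)}$ in lattice units. The consequence of (7) noted above gives the claim.

(c) Take $\Omega_0=[5/4,7/4]^n$, and let $\ell$ be safe with gap at most $\delta$ somewhere in $\Omega_0$. By Lemma 2, we may take its coefficients to be integers with $c\le Q=2^{p+k}$. For small $\delta$, the minimum of $f-\ell$ over $\mathbb R^n$ is attained in $\Omega$. It is thus nonnegative, and $\sqrt{f-\ell}$ is 1-Lipschitz.

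Let $z=v/q\in[11/8,13/8]^n$ satisfy $|z|^2=w/q$, with $q,v,w$ integral and $q\le Q$. Put $r=(qQ)^{-1/2}$. The number $cq(f-\ell)(z)$ is an integer, so either $\ell=\ell_z$ or $(f-\ell)(z)\ge r^2$. In both cases, $f-\ell\ge r^2/16$ on the annulus $r/4\le|x-z|\le r/2$. Hence $e_p\ge r^2/16$ there.

Two distinct such points satisfy
$$|z-z'|^2=\frac{wq'+w'q-2v\cdot v'}{qq'}\ge\frac1{qq'},$$
so their annuli have disjoint interiors. Therefore $E_p\gtrsim\sum_z(qQ)^{-1-n/2}$.

For $n=1$, the point $z=3/2$ alone contributes $\gtrsim Q^{-3/2}$. For $n=2$, take $z=a/s$ with $a,s$ coprime Gaussian integers, so that $(q,v,w)=(|s|^2,a\bar s,|a|^2)$. For large $P$, a fixed square contains $\gtrsim P^2$ such points with $q\le P$. Partial summation gives $E_p\gtrsim Q^{-2}\log Q$. □

Part (b) shows that the coefficient $c$ is essential. No choice of slopes and intercepts with $c=1$ reaches the error of Theorem 2.

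### 4.3 The Price of Safety

Let $E(N)$ be the infimum of the errors of $N$ underestimators with arbitrary real coefficients. By (7) and a grid of tangent planes, $E(N)\asymp N^{-2/n}$.

**Theorem 4 (Safe versus Real Relaxations).** *Assume (C), and fix $0<\eta<1$. For all large $N$ and $p$, there are at most $(1+\eta)N$ class-3 estimators whose error is at most*
$$(1+\eta)E(N)+O_\eta(\varepsilon_n(p)).$$

*Proof.* Take $N$ real underestimators with error at most $(1+\eta/2)E(N)$. Raise each until it touches $f$ at some $x_i\in\Omega$. It is then dominated on $\Omega$ by $\ell_{x_i}$, which we use instead. Add at most $\eta N$ tangent planes on a grid, and put $h=N^{-1/n}$. Partition $\Omega$ into cells $V_i$ on which $\ell_{x_i}$ is the highest plane. Because of the grid, $V_i$ lies within $Kh$ of $x_i$ for some $K=K(\eta)\ge1$.

Let $0<\delta<1$. Among the points of $\Omega$ within $\delta h$ of $x_i$, choose $z_i$ so that $\bar e_p(z_i)$ is at most the average of $\bar e_p$ over those points. Let $\ell_i$ be the estimator of Theorem 1 at $z_i$. For $y\in V_i$, Definition 3 gives
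$$\begin{aligned}(f-\ell_i)(y)&\le(f-\ell_{z_i})(y)+\bar e_p(z_i)+2Kh\sqrt{2\lambda\bar e_p(z_i)}\\&\le(f-\ell_{x_i})(y)+O(K\delta h^2)+O\big(K^2\bar e_p(z_i)/\delta\big).\end{aligned}$$
Since $E(N)\gtrsim h^2$, we can fix $\delta=\delta(\eta)$ so that the middle term integrates to at most $\eta E(N)/2$.

For any $z$, the cells with $|x_i-z|\le\delta h$ have total measure $O((Kh)^n)$. Hence
$$\sum_i|V_i|\,\bar e_p(z_i)\lesssim(K/\delta)^n\int_\Omega\bar e_p,$$
and Theorem 2 completes the proof. □

For $n\ge3$, Theorems 3 and 4 locate a threshold. If $N\to\infty$ and $N=o(2^{np})$, then $(1+o(1))N$ safe rows achieve the error $(1+o(1))E(N)$. If $N/2^{np}\to\infty$, no number of safe rows comes within a constant factor of $E(N)$.

## 5 The Limit Law of the Tightest Relaxation

Let $G=\mathrm{SL}_d(\mathbb R)$, and let $\Gamma$ be a subgroup of finite index in $\mathrm{SL}_d(\mathbb Z)$.

**Theorem 5 (Equidistribution).** *Assume (C) and (Q), and let $x$ be uniform in $\Omega$. As $Q\to\infty$, the law of $(x,M_Q(x)\Gamma)$ tends to the product of the uniform law on $\Omega$ and the Haar probability measure on $G/\Gamma$.*

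The proof is in Appendix A. For $n=1$, Elkies [12, Section 2.2] asked whether these lattices equidistribute and observed that conics are exceptions. Closely related theorems for analytic curves appear in [20, 22].

To define the limit law we need the local spacing of $\mathcal F_p$. A number $y$ with $2^{p+e-1}<|y|\le2^{p+e}$ belongs to $\mathcal F_p$ exactly when $y\in2^e\mathbb Z$. Let $t=(1,t_1,\dots,t_{n+1})$ have nonzero entries. For $1/2<C\le1$, the floating-point vectors near $2^pCt$ form the grid
$$\mathcal G(C,t)=\prod_{j=0}^{n+1}2^{\lceil\log_2(C|t_j|)\rceil}\,\mathbb Z,\qquad t_0=1,$$
unless some $C|t_j|$ is a power of two.

For $g\in G$ and a vector $(c,m,b)$ with functional $\pi$, write $\pi\circ g^{-1}=A\alpha+B\cdot\beta+C\gamma$. Define
$$Z_{H,t}(g)=\inf\Big\{A/C:\ \tfrac12<C\le1,\ \ (c,m,b)\in\mathcal G(C,t),\ \ B^TH^{-1}B\le2AC\Big\}.$$
If all these grids lie between $2^k\mathbb Z^d$ and $2^{-k}\mathbb Z^d$, then $Z_{H,t}$ is a function on $G/\Gamma$, with $\Gamma$ the principal congruence subgroup of level $4^k$. Let $Z(t)$ be the random variable $Z_{I,t}(g)$ for Haar-distributed $g\Gamma$. Its law depends only on $n$ and $t$.

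**Theorem 6 (Limit Law).** *Assume (C) and (Q), and let $x$ be uniform in $\Omega$. As $p\to\infty$,*
$$\big(x,\ 2^{2p}e_p(x)\big)\ \longrightarrow\ \Big(x,\ \big(\det\nabla^2f(x)\big)^{-1/(n+2)}Z(t(x))\Big)$$
*in distribution, where the lattice defining $Z$ is drawn independently of $x$. The limit of the gap is almost surely positive and finite. If $n\ge3$, then*
$$\lim_{p\to\infty}2^{2p}E_p=\int_\Omega\big(\det\nabla^2f(x)\big)^{-1/(n+2)}\,\mathbb E\,Z(t(x))\,dx\ \in(0,\infty).$$

*Proof.* Put $Q=2^p$. It suffices to work on a compact set of regular points, where one $k$ and one $\Gamma$ serve for all points. Call $(x,g\Gamma)$ *generic* if no nonzero vector of $2^{-k}\mathbb Z^d$ has coordinates $(A,B,C)$ on the cone $B^TH^{-1}B=2AC$, where $H=\nabla^2f(x)$, or on a hyperplane $C|t_j(x)|=2^e$. Almost every pair is generic.

Suppose that $(x_p,M_Q(x_p)\Gamma)$ tends to a generic pair $(x,g\Gamma)$, and fix $T$. By Lemma 2, normalized safe estimators with gap at most $T/Q^2$ at $x_p$ have bounded coordinates (2). After relabeling by elements of $\Gamma$, which preserve the grids, they come from a fixed finite set of vectors. The coordinates of these vectors converge to their coordinates for $g$.

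Consider any one vector with convergent coordinates and limit $C\in(1/2,1)$. Its coefficients before relabeling, divided by $Q$, tend to $Ct(x)$. For large $p$ it is thus a $p$-bit estimator exactly when it lies in $\mathcal G(C,t(x))$. Since $F(\xi)\ge\lambda|\xi|^2/2$ and $F(\xi)\to\frac12\xi^TH\xi$ locally uniformly, the minimum of (3) over $\Omega$ tends to
$$\frac AC-\frac{B^TH^{-1}B}{2C^2}.$$
For large $p$, the estimator is therefore safe exactly when $B^TH^{-1}B<2AC$. It follows that
$$\min\big(T,Q^2e_p(x_p)\big)\to\min\big(T,Z_{H,t(x)}(g)\big).$$
Theorem 5 and the extended continuous mapping theorem give convergence in distribution to $Z_{H,t(x)}$.

Put $\kappa=(\det H)^{-1/(n+2)}$. The map $(A,B,C)\mapsto(A/\kappa,(\kappa H)^{-1/2}B,C)$ has determinant one and carries the cone for $H$ to the cone for $I$. By invariance of Haar measure, $Z_{H,t}$ has the law of $\kappa Z(t)$.

Theorems 2 and 3(a) exclude mass at infinity and at zero. For $n\ge3$, the tail bound $T^{-n/2}$ makes $2^{2p}e_p$ uniformly integrable, so the means converge. □

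The condition on quadrics cannot be dropped. Take $f(x)=x^2$ on $[1,2]$. The tangent at a reduced fraction $r/s$ is the row $s^2y\ge2rs\,x-r^2$, which has $p$-bit coefficients if $4s^2\le2^p$. There are $\gtrsim2^p$ such fractions, at mutual distances at least $4\cdot2^{-p}$. Hence $e_p\le\varepsilon2^{-2p}$ on a set of measure $\gtrsim\sqrt\varepsilon$. By Siegel's mean value theorem [21], the law of Theorem 6 would give this event probability $O(\varepsilon^{3/2})$.

## 6 Safe Estimators for Nonconvex Functions

On a box of width $h$, the usual secant and McCormick estimators are within $O(h^2)$ of the function. This second-order accuracy is what limits the clustering of boxes near an optimum [10]. Rounding an intercept of order one can cost about $2^{-p}$ whatever $h$ is, which exceeds $h^2$ once $h<2^{-p/2}$. The next theorem removes this floor on most boxes.

**Theorem 7 (Safe Versions of Second-Order Estimators).** *Assume (N), and fix $K$. Let $T\ge1$ and $T2^{-p}\le h\le1$. Consider any family of cubes of side $h$ in $\Omega$ with disjoint interiors. All but $O(T^{-1/3}h^{-n})$ of the cubes $Y$ have the following property. For every affine function $\ell$ with $|f-\ell|\le Kh^2$ on $Y$, there is a $p$-bit estimator $\ell^*$ such that*
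$$\ell-Th2^{-p}\le\ell^*\le\ell\quad\text{on }Y.$$
*In particular, $\ell^*$ is safe on $Y$ whenever $\ell\le f$ on $Y$.*

*Proof.* Let $x$ be the center of $Y$, and put $P=1/h$. Write
$$P^2(\ell_x-\ell)(x+\xi/P)=A_0+B_0\cdot\xi.$$
This function is bounded on $[-\frac12,\frac12]^n$, so $A_0$ and $B_0$ are $O(1)$. Let $K_2,K_3\ge1$ be constants chosen below, and let $\rho$ be the covering radius of $L_P(x)^*$. By transference, $\rho\lesssim\Delta(L_P(x))$. By Lemma 1, all but $O(T^{-1/3}h^{-n})$ cubes satisfy $\rho\le T/(4K_2K_3)$. Take such a cube.

Put $C_0=h2^p/K_3$, so that $\rho\le C_0/2$. Choose $(A,B,C)\in L_P(x)^*$ within $\rho$ of
$$(C_0A_0+K_2\rho,\ C_0B_0,\ C_0).$$
Let $\ell^*$ be the corresponding estimator with integer coefficients. By (3),
$$P^2C\,(\ell-\ell^*)(x+\xi/P)=A+B\cdot\xi-C(A_0+B_0\cdot\xi)=K_2\rho+O(\rho).$$
For large $K_2$, the right-hand side lies in $[0,2K_2\rho]$ on $Y$. Since $C\ge C_0/2$,
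$$0\le\ell-\ell^*\le4K_2K_3\,\rho\,h2^{-p}\le Th2^{-p}\le h^2.$$
Thus $\ell^*$ is within $O(h^2)$ of $f$ on $Y$. Its slope and intercept are therefore $O(1)$, independently of $K_3$. As $c=PC\le2^{p+1}/K_3$, all coefficients are at most $2^p$ when $K_3$ is large. □

## 7 Conclusion

For a fixed $C^2$ function with positive definite Hessian, safe $p$-bit rows typically deliver $2p$ bits of accuracy and no more. Lattice reduction attains this accuracy. Above the error level $\varepsilon_n(p)$, safe relaxations match the best real ones. Under (Q), the remaining gap follows a universal law. For nonconvex functions with nonsingular Hessian, second-order accuracy persists on most boxes until their width is of the order of the machine precision.

The results are asymptotic in $p$, with constants that depend on the function and the dimension, and Theorem 6 comes without a rate. Generating a row requires about $2p$ bits of $f(x)$, although the row itself has only $p$-bit entries. A solver must also evaluate its bounds accurately enough to benefit from the tighter rows. We have not studied the practical performance of the method.

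## A Proof of the Equidistribution Theorem

We use Ratner's theorem [18] in the following form. Let $U\subset G$ be a connected unipotent subgroup. Every ergodic $U$-invariant probability measure on $G/\Gamma$ is the invariant measure on a closed orbit $G'g\Gamma$ of a connected closed subgroup $G'\supseteq U$. The group $G'$ can be chosen so that the Lie algebra of $g^{-1}G'g$ is defined over $\mathbb Q$ [19, Proposition 3.2].

Two exceptional subsets of $G/\Gamma$ occur.

- The set $\mathcal D$ consists of the points $g\Gamma$ for which $a_R^{-1}g\Gamma$ leaves every compact set as $R\to\infty$.
- The set $\Sigma$ consists of the points $g\Gamma$ for which there is a nonzero integer quadratic form $\Phi$ such that $\Phi\circ g^{-1}$ has no monomial $\beta_i\gamma$ or $\gamma^2$.

**Lemma 3 (Invariant Measures).** *Let $H$ be positive definite. A $U_H$-invariant probability measure that gives no mass to $\mathcal D\cup\Sigma$ is the Haar measure.*

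*Proof.* By ergodic decomposition, it suffices to show that each point $g\Gamma$ of an orbit as above, with $G'\ne G$, lies in $\mathcal D\cup\Sigma$. Let $\mathfrak l$ be the Lie algebra of $G'$, and let $\mathfrak h=\mathfrak{so}(S_H)\cong\mathfrak{so}(n+1,1)$. The algebra $\mathfrak h$ is simple. It is maximal in $\mathfrak{sl}_d$, because its invariant complement is irreducible. Write $a_R=\exp(Y_0\log R)$, and grade all representations by the eigenvalues of $Y_0$.

Let $\omega$ be the exterior product of a basis of $\mathfrak l$. By rationality, we may take it in the corresponding exterior power of the lattice $\operatorname{Ad}(g)\mathfrak{sl}_d(\mathbb Z)$. It is fixed by $U_H$, which is unipotent and normalizes $\mathfrak l$. Each $X(\xi)\ne0$ belongs to an $\mathfrak{sl}_2$-triple in $\mathfrak h$ with neutral element $2Y_0$, and these triples generate $\mathfrak h$. Hence $\omega$ has only weights $\ge0$, and its component $\omega_0$ of weight zero is killed by $\mathfrak h$.

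If $\omega_0=0$, then $a_R^{-1}\omega\to0$, and so $g\Gamma\in\mathcal D$.

Otherwise, $\operatorname{Ad}(a_R^{-1})\mathfrak l$ tends to the subalgebra $\mathfrak l_0$ represented by $\omega_0$. It is spanned by the lowest-weight terms of the elements of $\mathfrak l$. It contains every $X(\xi)$ and is normalized by $\mathfrak h$, so it contains $\mathfrak h$. Since $G'\ne G$, we have $\mathfrak l_0=\mathfrak h$.

Thus $\mathfrak l$ contains $Y_0+Y$ for some $Y$ with only positive weights. Removing the weights one at a time gives an element $g_1$, the exponential of a matrix with only positive weights, such that $\operatorname{Ad}(g_1)(Y_0+Y)=Y_0$. The algebra $\operatorname{Ad}(g_1)\mathfrak l$ contains $Y_0$, so it is graded. It has the same lowest-weight terms as $\mathfrak l$, so it equals $\mathfrak h$.

The quadratic forms invariant under $\operatorname{Ad}(g^{-1})\mathfrak l$ are therefore the multiples of $S_H\circ g_1g$. This line is defined over $\mathbb Q$ and contains a nonzero integer form. The map $g_1$ fixes $\alpha$ and adds a multiple of $\alpha$ to $\beta$. Hence $S_H\circ g_1$ has no monomial $\beta_i\gamma$ or $\gamma^2$, and $g\Gamma\in\Sigma$. □

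For $K\ge1$ and $0<\eta<1$, let $O_{K,\eta}$ be the open set of points $g\Gamma$ with the following property. For some nonzero integer form $\Phi$, all coefficients of $\Phi\circ g^{-1}$ are below $K$ in absolute value, and those of $\beta_i\gamma$ and $\gamma^2$ are below $\eta$. Then $\Sigma\subseteq\bigcup_K\bigcap_\eta O_{K,\eta}$.

**Lemma 4 (Avoiding Rational Quadrics).** *Assume (C) and (Q). For each fixed $K$,*
$$\lim_{\eta\to0}\ \limsup_{Q\to\infty}\ \big|\{x\in\Omega:M_Q(x)\Gamma\in O_{K,\eta}\}\big|=0.$$

*Proof.* For each $x$ in this set, choose a form $\Phi$ as in the definition, and put $\Phi_{x,P}=\Phi\circ M_P(x)^{-1}$. The coefficient of $\alpha^2$ in $\Phi_{x,Q}$ is $Q^2\Phi(1,x,f(x))$, so
$$|\Phi(1,x,f(x))|\le K/Q^2.\tag{8}$$
Let $\kappa(P)$ be the largest absolute value of a coefficient of $\beta_i\gamma$ or $\gamma^2$ in $\Phi_{x,P}$. Halving $P$ multiplies these coefficients by 2 and 4, and does not increase the others in absolute value. Fix a large $P_0$, and let $P$ run through the values $Q,Q/2,Q/4,\dots$ that are at least $P_0$.

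Suppose first that $\kappa(P)<1$ for all these values. Then $\Phi_{x,P}$ is bounded for some $P<2P_0$, so $\Phi$ belongs to a finite set independent of $x$ and $Q$. By (8) and (Q), the measure of these points $x$ tends to zero as $Q\to\infty$.

Otherwise, assign $x$ to the first $P$ with $\kappa(P)\ge1$. Then $P_0\le P\le\sqrt\eta\,Q$, the form $\Phi_{x,P}$ is bounded, and $1\le\kappa(P)\le4$. We bound the measure of the points assigned to a given $P$. Let $\mu$ be the Hölder exponent of the Hessian, and put
$$\sigma=P^{-\mu}+(P/Q)^2,\qquad\epsilon=\frac1{8d(d+1)}.$$
Cover $\Omega$ by grid cubes of side $1/P$. By Lemma 1, the cubes whose center $x_0$ has $\Delta(L_P(x_0))>\sigma^{-\epsilon}$ have total measure $O(\sigma^{\epsilon/3})$.

Consider any other cube. By (4), the forms chosen at its assigned points have $\Phi_{x_0,P}$ bounded. In a reduced basis of $L_P(x_0)$, they become integer forms with coefficients $O(\sigma^{-2\epsilon})$. Their number is thus $O(\sigma^{-\epsilon d(d+1)})=O(\sigma^{-1/8})$.

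Fix one such form $\Phi$, and one assigned point $x_1$ of the cube at which it was chosen. Put $H=\nabla^2f(x_1)$. For $y=x_1+\xi/P$ in the cube, (1) gives
$$P^2\Phi(1,y,f(y))=\Phi_{x_1,P}(1,\xi,F(\xi))=\Pi(\xi)+O(P^{-\mu}),$$
where $F$ is taken at $x_1$ and scale $P$, and $\Pi(\xi)=\Phi_{x_1,P}(1,\xi,\frac12\xi^TH\xi)$. The cubic and quartic parts of $\Pi$ come only from the monomials $\beta_i\gamma$ and $\gamma^2$. Since $\kappa(P)\ge1$, the polynomial $\Pi$ has a coefficient of size $\gtrsim1$.

If $\Phi$ was also chosen at $y$, then (8) gives $|\Pi(\xi)|\lesssim\sigma$. By the Remez inequality, such points fill a fraction $O(\sigma^{1/4})$ of the cube. All the forms together account for a fraction $O(\sigma^{1/8})$.

The points assigned to $P$ therefore have measure $O(\sigma^{\epsilon/3})$. The sum over $P$ is
$$O\big(P_0^{-\mu\epsilon/3}+\eta^{\epsilon/3}\big),$$
with a constant independent of $P_0$ and $\eta$. Let $Q\to\infty$, then $P_0\to\infty$, and then $\eta\to0$. □

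*Proof of Theorem 5.* By Lemma 1, the laws of $(x,M_Q(x)\Gamma)$ form a tight family. Let $\nu$ be the limit along a sequence $Q\to\infty$. Let $\bar\nu$ be its marginal on $G/\Gamma$, and let $\nu_x$ be its conditional measures given $x$.

Take a continuous test function with compact support in $\operatorname{int}\Omega\times G/\Gamma$, and substitute $x+\xi/Q$ for $x$. By (4), $\nu$ is invariant under
$$(x,g\Gamma)\mapsto\big(x,\ u_{\nabla^2f(x)}(\xi)\,g\Gamma\big).$$
Using a countable dense set of $\xi$, we conclude that $\nu_x$ is $U_{\nabla^2f(x)}$-invariant for almost every $x$.

Since $a_R^{-1}M_Q(x)=M_{Q/R}(x)$, Lemma 1 shows that the image of $\bar\nu$ under $a_R^{-1}$ gives mass $O(K^{-1/3})$ to the open set $\{\Delta>K\}$, uniformly in $R$. Fatou's lemma gives $\bar\nu(\mathcal D)=0$. Since the sets $O_{K,\eta}$ are open, Lemma 4 gives $\bar\nu(\Sigma)=0$.

By Lemma 3, $\nu_x$ is the Haar measure for almost every $x$. Every subsequential limit is thus the stated product measure. □
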